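# Envy-Free Pricing with Supply Constraints: When the Losses Add and When They Multiply

Claude

*Autonomous unpublished manuscript*

**Abstract** Im, Lu and Wang studied revenue-maximizing envy-free pricing for unit-demand consumers when the items produced must form an independent set. Given a suitable $\alpha$-approximation oracle for the supply constraint, they obtained ratio $O(\alpha k)$ when each consumer wants at most $k$ types of items, and $O(\alpha f)$ when each type is wanted by at most $f$ consumers. Each ratio is a loss due to production times a loss due to envy. We ask whether the two losses must multiply, and prove the following. 1) If the supply is a $y$-system, such as an intersection of $y$ matroids, there is a $2(y+f)$-approximation. 2) For $y$ matroids in which copies of a type are interchangeable, there is an $O(y+d)$-approximation, where $d\le\min\{k,f\}$ is the least maximum out-degree of an orientation of the interest graph. 3) For every fixed $f$, approximation within $\Omega(f)$ is NP-hard even with unlimited supply. With the known hardness of $y$-dimensional matching, this shows that the first two ratios are optimal up to constant factors unless NP $\subseteq$ BPP. 4) For fixed $\alpha$ and $f$, there are explicit supply constraints with an efficient $\alpha$-approximation oracle for which approximation within $\Omega(\alpha f)$ is NP-hard.

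**Keywords** envy-free pricing, approximation, matroid, hardness of approximation

## 1 Introduction

A seller who produces goods before pricing them meets two obstacles. Products compete for resources, so it is hard to decide what to make. They also compete for buyers: a cheap product can attract a consumer who would otherwise have paid much more.

Im, Lu and Wang [1] placed both obstacles in one model. There are $n$ unit-demand consumers and $m$ types of items. The items sold must belong to an independence system $\mathcal I$, and every consumer must receive an option of maximum utility. Their algorithms use an $\alpha$-approximation oracle for the maximum weight independent set, in some cases with one additional matroid constraint. The ratio is $O(\alpha\log n)$ in general. It is $O(\alpha k)$ if every consumer is interested in at most $k$ types (bounded set size, UD-BSS), and $O(\alpha f)$ if every type interests at most $f$ consumers (bounded frequency, UD-BF).

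The algorithms for the two sparse cases first discard most of the market to remove envy, and then call the oracle on the remainder. The two losses therefore multiply. For an intersection of $y$ matroids, the ratios are $O(yk)$ and $O(yf)$. However, discarding products also frees resources, so one sacrifice might serve both purposes.

This paper asks whether the product is the true price of having both constraints. An answer needs the cost of envy alone, which was not known for bounded frequency. The lower bound recorded in [1] is $\Omega(f^\epsilon)$ for some $\epsilon>0$.

*Our Results.* The losses add under matroid-like constraints and multiply under general ones. Table 1 gives a summary.

For every $y$-system we give a $2(y+f)$-approximation (Theorem 1). For $y$ symmetric matroids, meaning that copies of a type are interchangeable, we give an $O(y+d)$-approximation (Theorem 2). Here the graph joining consumers to the types they want must have an orientation with out-degrees at most $d$. This covers both sparse cases of [1], as well as markets where $k$ and $f$ are both unbounded. For example, $d\le2$ when the graph is planar. Both algorithms are deterministic, and $x$ additional linear constraints change a ratio $\beta$ to $O(\beta+x)$ (Corollary 1).

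Our main lower bound shows that envy alone costs $\Theta(f)$. For every fixed $\epsilon>0$ and $f$, with unlimited supply, it is NP-hard to tell whether the seller can collect a $1-\epsilon$ fraction of the consumers' total budget or only an $O_\epsilon(1/f)$ fraction (Theorem 4). Consequently, the two additive ratios are optimal up to constant factors unless NP $\subseteq$ BPP (Corollary 2). Under the oracle assumption alone, the product $\alpha f$ of [1] is optimal up to a constant factor unless P = NP (Theorem 6).

**Table 1.** Approximation Ratios for Unit-Demand Consumers

| Supply | Demand parameter | Upper bound from [1] | New upper bound | Lower bound |
|---|---|---|---|---|
| Unlimited | $f$ | $O(f)$ | – | $\Omega(f)^*$ |
| $y$ matroids | $f$ | $O(yf)$ | $2(y+f)^*$ | $\Omega(y+f)^*$ |
| $y$ symmetric matroids | $k$ | $O(yk)$ | $O(y+k)^*$ | $\Omega(y+k^{1-\epsilon})$ [5, 7] |
| $y$ symmetric matroids | $d$ | $O(y\log n)$ | $O(y+d)^*$ | $\Omega(y+d)^*$ |
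| $\alpha$-oracle | $f$ | $O(\alpha f)$ | – | $\Omega(\alpha f)^*$ |

Note: Entries marked * are proved here, and the term $y$ in the lower bounds comes from [7]. Lower bounds are for fixed parameters and assume NP $\not\subseteq$ BPP. In the first and last rows, P $\ne$ NP suffices.

*Related Works.* Guruswami *et al.* [2] gave an $O(\log n)$-approximation for fixed supplies. The random sampling in [1] follows Balcan and Blum [3]. Briest [4] proved polynomial lower bounds in the set size, and the bound $\Omega(f^\epsilon)$ in [1] is read off his instances. Chalermsook, Laekhanukit and Nanongkai [5] proved hardness $k^{1-\epsilon}$ for bounded set size and $\Delta^{1-\epsilon}$ for induced matching in bipartite graphs of degree $\Delta$.

We borrow the use of widely separated budgets from [4, 5]. Those reductions pass through independent set in graphs of degree $\Delta$, where semidefinite programming achieves ratio $o(\Delta)$ [6]. Our linear bound comes instead from a recursive composition with Label Cover. Its starting gap is the usual one for Min-Rep [13].

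Lee, Svensson and Thiery [7] proved linear hardness for $y$-dimensional matching; see [8] for recent work on the leading constant. Additive losses for combinations of packing constraints are familiar from contention resolution [12]. Our algorithms grow several disjoint solutions at once, as in the simultaneous greedy algorithm of Feldman, Harshaw and Karbasi [9]. The replacement rule in Section 4 adapts one from streaming algorithms [10], and linear constraints are handled by the density threshold of [11].

## 2 Preliminaries

### 2.1 Envy-Free Pricing

Consumer $i\in[n]$ has valuation $v_{ij}\ge0$ for type $j\in[m]$, and is *interested* in $j$ if $v_{ij}>0$. The ground set is $M=[n]\times[m]$, where $(\ell,j)$ is the $\ell$-th copy of type $j$.

An *allocation* assigns distinct copies to some of the consumers, one each, so that the assigned copies form a set in $\mathcal I$. Given prices $p_j\in[0,\infty]$, a consumer holding a copy of $j$ has utility $v_{ij}-p_j$, and a consumer holding nothing has utility $0$. An allocation with prices is an *envy-free outcome* if every consumer $i$ has utility
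$$\max\{0,\ \max_j(v_{ij}-p_j)\}.$$

We write OPT for the maximum revenue of an envy-free outcome, and SW for the maximum total valuation of an allocation. Clearly $\mathrm{OPT}\le\mathrm{SW}$.

The *interest graph* $H$ joins each consumer to the types in which she is interested. Let $d\ge1$ be the least integer such that $H$ has an orientation with all out-degrees at most $d$. Such an orientation can be found by network flow. Directing all edges away from one side shows that $d\le\min\{k,f\}$.

### 2.2 Supply Constraints

The family $\mathcal I\subseteq2^M$ is nonempty and closed under taking subsets.

**Definition 1** ($y$-System). *$\mathcal I$ is a $y$-system if, for every $B\subseteq M$, the sizes of any two maximal independent subsets of $B$ differ by a factor of at most $y$.*

An intersection of $y$ matroids is a $y$-system. A matroid on $M$ is *symmetric* if it is invariant under permutations of the copies of each type. All systems and matroids are accessed through independence tests.

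### 2.3 Plans

It is convenient to ignore the consumers who are not served.

**Definition 2** (Plan). *A plan is an allocation together with a price $p_j$ for each type it uses, such that every consumer $i$ holding a copy of $j$ satisfies $v_{ij}-p_j\ge0$ and $v_{ij}-p_j\ge v_{ij'}-p_{j'}$ for every used type $j'$.*

A *sale* is a served consumer together with her copy. We write $p(A)$ for the revenue of a plan $A$. Deleting sales from a plan leaves a plan.

**Lemma 1** ([1, Lemma 1]). *Given a plan $A$, one can compute in polynomial time an envy-free outcome for all consumers that has revenue at least $p(A)$ and assigns only copies used by $A$.*

The outcome is the Walrasian equilibrium with the highest prices on those copies, with all other types priced at $\infty$. By Lemma 1, our algorithms only need to find plans.

## 3 Bounded Frequency (UD-BF)

This section assumes that $\mathcal I$ is a $y$-system and that each type interests at most $f$ consumers. We grow several plans with disjoint sets of consumers. Envy can exclude a sale from at most $f-1$ of them, so a rejected sale must violate the supply constraint in all the others.

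> **Algorithm** Alg-Freq
>
> **Input**: Valuations $v_{ij}$ and a $y$-system $\mathcal I$.
>
> Let $s=\lceil\sqrt{fy}\,\rceil$ and $t=f-1+s$. Start with empty plans $A_1,\dots,A_t$. Let $Y_c$ denote the set of copies used by $A_c$.
>
> **For** each pair $(i,e)$, where $e$ is a copy of a type $j$ with $v_{ij}>0$, in non-increasing order of $v_{ij}$:
>
> - Call $c\in[t]$ *open* if (a) no consumer of $A_c$ is interested in $j$, and (b) $Y_c\cup\{e\}\in\mathcal I$.
> - If $i$ is in no plan and some $c$ is open, add $(i,e)$ to one such $A_c$ at price $v_{ij}$.
>
> **Output**: The plan of largest revenue.

**Theorem 1.** *If $\mathcal I$ is a $y$-system and the frequency is at most $f$, then Alg-Freq outputs a plan of revenue at least $\mathrm{SW}/(\sqrt y+\sqrt f)^2$. In particular, it gives a $2(y+f)$-approximation.*

*Proof.* We first check that each $A_c$ is a plan. By (a), it uses each type at most once. Every served consumer has utility zero. Let $(i,e)$ and $(i',e')$ be distinct sales of $A_c$, with $e'$ of type $j'$. We must show that $v_{ij'}\le v_{i'j'}$.

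Suppose otherwise. Then $i$ is interested in $j'$, so by (a) she joined $A_c$ after $i'$. The pair $(i,e')$ was examined before $(i',e')$. At that time $i$ was in no plan, and $c$ was open for $e'$, because it was open for $e'$ later. Thus $i$ joined a plan before $i'$ did, a contradiction.

Let $W=\sum_cp(A_c)$. Fix an allocation $O$ of value SW whose pairs all have positive value. Let $O_0$ consist of the pairs $(i,e)\in O$ for which $i$ is in a plan immediately after $(i,e)$ is examined. Such a consumer pays at least the value of $(i,e)$. Hence $O_0$ has value at most $W$.

When a pair of $O\setminus O_0$ is examined, no index is open. At most $f-1$ indices fail (a), so at least $s$ fail (b). Let $O_c$ be the set of pairs of $O\setminus O_0$ for which $c$ fails (b).

For $\theta>0$, let $Y_c^\theta$ be the copies sold in $A_c$ at price at least $\theta$. Let $O_c^\theta$ be the copies in those pairs of $O_c$ that have value at least $\theta$. By the order of examination, no element of $O_c^\theta$ can be added to $Y_c^\theta$. So $Y_c^\theta$ is a maximal independent subset of $Y_c^\theta\cup O_c^\theta$. Since $O_c^\theta$ is independent, $|O_c^\theta|\le y|Y_c^\theta|$.

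Integrating over $\theta$ shows that $O_c$ has value at most $y\,p(A_c)$. Summing over $c$ gives $\mathrm{SW}\le W+yW/s$. The best plan has revenue at least $W/t$, and
$$t\Big(1+\frac ys\Big)=f-1+s+y+\frac{(f-1)y}{s}\le f+y+2\sqrt{fy}.\qquad\square$$

## 4 Bounded Set Size and Sparse Interest Graphs

In this section $\mathcal I$ is an intersection of $y$ symmetric matroids. A type may now interest many consumers, so we must choose its price and sell many copies together. We will allow new sales to replace old ones.

Fix a matroid whose elements have prices. For disjoint independent sets $B$ and $O$, let $\kappa(B,O)$ be the least total price of a set $D\subseteq B$ such that $(B\setminus D)\cup O$ is independent. The greedy algorithm in the matroid contracted by $O$ finds such a set.

**Lemma 2.** *Let $Q$ be a set of elements with positive prices, and let $O_1,\dots,O_m$ be disjoint sets with an independent union. For each $j$, let $B_j\subseteq Q$ be independent and disjoint from $O_j$. Then $\sum_j\kappa(B_j,O_j)\le p(Q)$.*

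*Proof.* Let $r$ be the rank function, and put $r(X\mid Y)=r(X\cup Y)-r(Y)$. A superscript $\theta$ restricts a set to its elements of price at least $\theta$. The greedy algorithm and submodularity give
$$
\begin{aligned}
\kappa(B_j,O_j)&=\int_0^\infty\big(|B_j^\theta|-r(B_j^\theta\mid O_j)\big)\,d\theta\\
&=\int_0^\infty\big(|O_j|-r(O_j\mid B_j^\theta)\big)\,d\theta
\le\int_0^\infty\big(|O_j|-r(O_j\mid Q^\theta)\big)\,d\theta .
\end{aligned}
$$
For $O=\bigcup_jO_j$, we have $\sum_jr(O_j\mid Q^\theta)\ge r(O\mid Q^\theta)\ge|O|-|Q^\theta|$. The sum is therefore at most $\int_0^\infty|Q^\theta|\,d\theta=p(Q)$. □

Orient $H$ with out-degrees at most $d$, and write $u\to u'$ for an arc. By symmetry, we may always give consumer $i$ the copy $(i,j)$ of type $j$. A sale is then both an edge of $H$ and an element of $M$.

We maintain $t=4d$ plans $A_1,\dots,A_t$. Let $V(A_c)$ be the set of consumers and types occurring in $A_c$. We keep two invariants: the sets $V(A_c)$ are disjoint, and every edge of $H$ inside $V(A_c)$ is a sale of $A_c$. The second invariant excludes envy within a plan. For a vertex $u$, let $\rho(u)$ be the total price of the current sales at $u$.

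Consider a type $j$ that has not yet been processed. For a set $C$ of consumers with $C\times\{j\}\in\mathcal I$, define
$$
\mathrm{cost}_j(c,C)=\sum_{i\in C}\rho(i)+\sum_{u'\in C\cup\{j\}}\ \sum_{\substack{u\in V(A_c)\\ u\to u'}}\rho(u)+\sum_{h=1}^y\kappa_h(A_c,C\times\{j\}),\tag{1}
$$
where $\kappa_h$ refers to the $h$-th matroid. This cost is nondecreasing in $C$.

A *move* for $j$ is a triple $(c,p,C)$ satisfying the following conditions.

- The price $p$ is one of the positive valuations of $j$, and $p\le v_{ij}$ for all $i\in C$.
- The set $C$ is nonempty, and $C\times\{j\}\in\mathcal I$.
- No vertex of $C\cup\{j\}$ has an out-neighbor in $V(A_c)$.

Its *gain* is $p|C|-2\,\mathrm{cost}_j(c,C)$.

> **Algorithm** Alg-Sparse
>
> **Input**: Valuations $v_{ij}$ and $y$ symmetric matroids.
>
> Start with empty plans $A_1,\dots,A_{4d}$.
>
> **For** each type $j$, find a move $(c,p,C)$ of maximum gain. If one exists and its gain is positive:
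>
> - Delete the sales counted in (1). These are the sales at consumers in $C$, the sales at vertices of $A_c$ with an arc into $C\cup\{j\}$, and a set attaining each $\kappa_h$.
> - Add $C\times\{j\}$ to $A_c$ at price $p$.
>
> **Output**: The plan of largest revenue.

**Theorem 2.** *If $\mathcal I$ is an intersection of $y$ symmetric matroids, then Alg-Sparse runs in polynomial time and gives an $(8y+48d)$-approximation. In particular, its ratio is $O(y+\min\{k,f\})$.*

*Proof.* Fix $c$, $p$ and $|C|$. By symmetry, these determine the last sum in (1) and whether $C\times\{j\}\in\mathcal I$. The rest of the cost is a constant plus a sum over $i\in C$. The best $C$ can thus be found by sorting.

A move preserves independence and disjointness. It also preserves the second invariant. Indeed, there is no arc from $C\cup\{j\}$ to an old vertex of $A_c$, and every old vertex with an arc in the other direction is removed.

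Let $U$ be the total price of all sales ever made. Let $g_j$ be the gain of the move executed for $j$, or zero if there is none, and put $\Gamma=\sum_jg_j$. The sales deleted by a move have total price at most its cost. All deleted sales therefore have total price at most $(U-\Gamma)/2$. The output revenue ALG satisfies
$$t\cdot\mathrm{ALG}\ge(U+\Gamma)/2.\tag{2}$$

Fix an optimal outcome with prices $p_j^*$. Let $C_j^*$ be the consumers who buy $j$ at a positive price, omitting from the sums below the types for which this set is empty. At the time $j$ is processed, let $C_{j,c}$ consist of those $i\in C_j^*$ for which neither $i$ nor $j$ has an out-neighbor in $V(A_c)$. If $C_{j,c}$ is nonempty, it defines a move at price $\min_{i\in C_{j,c}}v_{ij}\ge p_j^*$. Whether or not it is empty,
$$g_j\ge p_j^*|C_{j,c}|-2\,\mathrm{cost}_j(c,C_j^*).$$
Since the plans are vertex-disjoint, each $i\in C_j^*$ belongs to $C_{j,c}$ for at least $t-2d$ indices $c$. Hence
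$$t\Gamma\ge(t-2d)\mathrm{OPT}-2\sum_{j,c}\mathrm{cost}_j(c,C_j^*).\tag{3}$$

Let $\bar\rho(u)$ be the total price of all sales ever made at $u$. These numbers sum to $U$ over the consumers and to $2U$ over all vertices. We bound the three parts of (1), summed over $j$ and $c$.

- The sets $C_j^*$ are disjoint, so the first part contributes at most $tU$.
- The sets $C_j^*\cup\{j\}$ are disjoint, and a vertex is in at most one plan at a time. Each arc $u\to u'$ thus contributes at most $\bar\rho(u)$ to the second part, for a total of at most $2dU$.
- For fixed $h$ and $c$, apply Lemma 2 with $O_j=C_j^*\times\{j\}$, with $B_j$ the state of $A_c$ just before $j$ is processed, and with $Q$ the set of all sales ever added to $A_c$. Each element receives at most one price, since each type is processed once. Summing over $h$ and $c$ bounds the third part by $yU$.

Substituting $t=4d$ into (3) and using (2), we obtain
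$$2d\cdot\mathrm{OPT}\le4d\,\Gamma+(12d+2y)U\le(12d+2y)(U+\Gamma)\le8d(12d+2y)\,\mathrm{ALG}.\qquad\square$$

Both algorithms extend to the linear resource constraints of [1].

**Corollary 1.** *In the setting of Theorem 1 or Theorem 2, let $\beta$ be the stated ratio. Suppose that the numbers $z_j$ of copies sold must also satisfy $\sum_ja_{j\ell}z_j\le1$ for $\ell\in[x]$, where $a_{j\ell}\ge0$. Then there is a polynomial-time $\max\{2\beta,8x\}$-approximation.*

*Proof.* Discard the types of which no single copy is feasible. If $v_{\max}$ is the largest remaining valuation, then $v_{\max}\le\mathrm{OPT}\le nv_{\max}$. By trying $O(\log n)$ values, we may assume that we know $\Lambda\in(\mathrm{OPT}/2,\mathrm{OPT}]$. Put
$$\phi_j=\frac{\Lambda}{2x}\sum_\ell a_{j\ell}.$$
Replace every $v_{ij}<\phi_j$ by zero, and drop the linear constraints. This does not increase $f$ or $d$.

The optimal sales at prices below $\phi_j$ earn at most $\Lambda/2$. The other optimal sales form a plan in the modified instance. By Lemma 1, the algorithm finds a plan $A$ of revenue at least $\mathrm{OPT}/(2\beta)$ there. Every price in $A$ is a positive modified valuation of its type, and is therefore at least $\phi_j$. So $A$ is also free of envy under the original valuations.

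If $A$ satisfies the linear constraints, output it. Otherwise, take its sales one at a time until some constraint is first violated. The sales taken earn at least $\Lambda/(2x)$. The last sale is feasible by itself, and the earlier ones are feasible together. One of these two plans earns at least $\Lambda/(4x)\ge\mathrm{OPT}/(8x)$. □

## 5 Hardness for Bounded Frequency

In this section the supply is unlimited. We build a hard instance recursively. If the current bound on the revenue in the negative case is $s$, one round halves that bound and raises the frequency by an amount proportional to $1/s$. The total frequency is then dominated by the last few rounds.

There is one difficulty. A cheap item introduced to penalize serving a rich consumer is also a new item that she can buy. The tower in Subsection 5.2 introduces such items while keeping their effect on the revenue small.

### 5.1 Markets and Label Cover

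Fix $f\ge2$. A *market* is a triple $G=(V,b,E)$. The consumers $v\in V$ have budgets $0<b(v)\le1/f$ that sum to $1$. An item type is a set $e\in E$ of consumers. Consumer $v$ values $e$ at $b(v)$ if $v\in e$, and at zero otherwise. Let $\mathrm{fr}(G)=\max_{e\in E}|e|$ be the frequency. We say that $u$ *dominates* $v$ if $b(u)\ge f\,b(v)$.

**Definition 3** (Private and Admissible Sets). *A set $P\subseteq V$ is private if each $v\in P$ has an item $e$ with $e\cap P=\{v\}$. A set $X\subseteq V$ is admissible if each $v\in X$ lies in an item, called its witness, that contains no member of $X$ dominating $v$.*

Let $\mathrm{priv}(G)$ and $\mathrm{adm}(G)$ be the largest total budgets of a private set and of an admissible set.

**Lemma 3.** $\mathrm{priv}(G)\le\mathrm{OPT}(G)\le\mathrm{adm}(G)+1/f$.

*Proof.* Selling each member $v$ of a private set her private item at price $b(v)$ gives a plan. Lemma 1 yields the first inequality.

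For the second, take an envy-free outcome, and let $X$ be the set of consumers $v$ who pay more than $b(v)/f$. Suppose that $v\in X$ buys $e$. Then $v\in e$ and $p_e\le b(v)$. If $u\in e$ dominates $v$, her utility is at least $b(u)-p_e$. She therefore pays at most $p_e\le b(u)/f$, and is not in $X$. Thus $X$ is admissible. The consumers outside $X$ pay at most $1/f$ in total. □

A *Label Cover* instance $L$ consists of a bipartite graph without isolated vertices, with edge set $F$, an alphabet $[q]$, and a relation $R_\tau\subseteq[q]^2$ for every $\tau\in F$. A labeling of the vertices satisfies $\tau$ if the labels of its ends form a pair in $R_\tau$.

**Theorem 3** ([14, 15]). *There is a constant $\gamma\ge1$ such that, for every fixed $\eta\in(0,1/2)$, a 3SAT formula can be mapped in polynomial time to a Label Cover instance with $q\le\eta^{-\gamma}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\eta$ fraction of them.*

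A *literal* is a pair $z=(a,\ell)$ of a vertex and a label. Give literals and edges the weights
$$\lambda(a,\ell)=\frac{\deg(a)}{4q|F|},\qquad\lambda(\tau)=\frac1{2|F|}.$$
The literals have total weight $1/2$, and so do the edges. A *term* of $\tau=(a,a')$ is a set $\{(a,\ell),(a',\ell')\}$ with $(\ell,\ell')\in R_\tau$. A set $Z$ of literals *covers* $\tau$ if it contains a term of $\tau$. Define
$$\mathrm{val}(Z)=\sum_{z\notin Z}\lambda(z)+\sum_{\tau\text{ covered by }Z}\lambda(\tau),\qquad\mathrm{val}(L)=\max_Z\mathrm{val}(Z).$$

**Lemma 4.** *For every fixed integer $g\ge2$ there is $\delta\in(0,1/4]$, with $1/\delta\le g^{O(1)}$, such that a formula can be mapped in polynomial time to an instance $L$ with the following property. If the formula is satisfiable, then $\mathrm{val}(L)\ge1-\delta/g$. Otherwise, $\mathrm{val}(L)\le1-\delta$.*

*Proof.* Apply Theorem 3 with $\eta=1/(65g^2)$. Add unused labels so that $q=\lceil\eta^{-\gamma}\rceil\ge2g$, and put $\delta=g/(2q)$. The literals of a satisfying labeling have weight $1/(2q)=\delta/g$ and cover all edges. This proves the first claim.

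Now suppose that $\mathrm{val}(Z)\ge1-\delta$. Then $Z$ covers at least half of the edges, and $\lambda(Z)\le\delta$. Let $Z_a$ be the set of labels that $Z$ contains at vertex $a$. The bound on $\lambda(Z)$ says that the average of $|Z_a|+|Z_{a'}|$ over the edges $(a,a')$ is at most $2g$.

By Markov's inequality, at least a quarter of the edges are covered and have $|Z_a|+|Z_{a'}|\le8g$. Choose a uniformly random label from each nonempty $Z_a$. Each of these edges is satisfied with probability at least $1/(16g^2)$. Some labeling therefore satisfies a fraction at least $1/(64g^2)>\eta$ of the edges, so the formula is satisfiable. □

### 5.2 Towers

Let $G=(V,b,E)$ be a market and $w\ge1$ an integer. The *tower* $T_w(G)$ is the following market. Its consumers are the sequences $(v_1,\dots,v_h)\in V^h$ with $1\le h\le w$, and such a sequence has budget
$$\frac1w\,b(v_1)\cdots b(v_h).$$
There are two kinds of items.

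- For each sequence $\sigma$ of length less than $w$, possibly empty, and each $e\in E$, there is the item $\{\sigma v:v\in e\}$. Thus the children of $\sigma$ form a scaled copy of $G$.
- For each $\pi\in V^w$, there is the *chain* $\pi$, consisting of the $w$ nonempty prefixes of $\pi$.

Each of the $w$ levels has total budget $1/w$. Since $b(v)\le1/f$, a consumer dominates all her proper extensions. A *random chain* is obtained by drawing the entries of $\pi$ independently from the distribution $b$. We write $b(\pi)$ for its probability.

The next lemma shows that a single random chain detects how much of a tower is being served.

**Lemma 5.** *If $X$ is admissible in $T_w(G)$, then its total budget is at most*
$$\Big(\mathrm{adm}(G)+\frac1w\Big)\Pr[\text{a random chain meets }X].$$

*Proof.* Let $N$ be the number of members of $X$ on a random chain. The total budget of $X$ is $\mathbb E[N]/w$.

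Call a sequence $\sigma$ of length less than $w$ *shaded* if one of its nonempty prefixes, possibly $\sigma$ itself, is in $X$. If $\sigma$ is shaded, no chain can be the witness of a child $\sigma v\in X$. The witness must come from the copy of $G$ below $\sigma$. Hence $\{v:\sigma v\in X\}$ is admissible in $G$.

Consequently, given a shaded prefix of the random chain, the next consumer on the chain is in $X$ with probability at most $\mathrm{adm}(G)$. Every member of $X$ on the chain, except the first, has a shaded parent. Also, for each length, the prefix of that length is shaded with probability at most $\Pr[N\ge1]$. It follows that
$$\mathbb E[N]\le\Pr[N\ge1]+(w-1)\,\mathrm{adm}(G)\Pr[N\ge1].$$
Dividing by $w$ proves the lemma. □

### 5.3 Composition

Given $G$, $w$ and a Label Cover instance $L$, we define a market $G'$ with two parts.

1) For each literal $z$, take a copy $T_z$ of $T_w(G)$ with all its items, and multiply its budgets by $\lambda(z)$. Let $\mu$ be the least budget in this part, and put $R=\lceil f/\mu\rceil$.

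2) For each edge $\tau$ and each $\pi\in V^w$, take $R$ copies of the consumer set $V$, with budgets multiplied by $\lambda(\tau)b(\pi)/R$. Call each copy a *$(\tau,\pi)$-block*. For every such block, every $e\in E$ and every term $\{z,z'\}$ of $\tau$, create one item. It is the union of the copy of $e$ in the block, the chain $\pi$ in $T_z$, and the chain $\pi$ in $T_{z'}$.

The budgets sum to $1$ and are at most $1/f$. By the choice of $R$, every consumer of the first part dominates every consumer of the second.

**Lemma 6.** *The market $G'$ satisfies*
$$
\begin{aligned}
\mathrm{fr}(G')&\le\mathrm{fr}(G)+2w,\\
\mathrm{priv}(G')&\ge\mathrm{priv}(G)\,\mathrm{val}(L),\\
\mathrm{adm}(G')&\le\big(\mathrm{adm}(G)+1/w\big)\,\mathrm{val}(L).
\end{aligned}
$$

*Proof.* The first inequality follows from the construction.

For the second, let $P$ be private in $G$, and let $Z$ be a set of literals. In each tower $T_z$ with $z\notin Z$, select all sequences whose last entry is in $P$. In each block whose edge is covered by $Z$, select the copy of $P$. The selected budget is $b(P)\,\mathrm{val}(Z)$.

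A selected consumer in a tower has a private item in her own copy of $G$. A selected consumer in a block combines her private item in $G$ with a term contained in $Z$. The two chains of the resulting item lie in towers where nobody is selected. So the selected set is private.

For the third inequality, let $X$ be admissible in $G'$, and put $s'=\mathrm{adm}(G)+1/w$. For $\pi\in V^w$, let $Z_\pi$ be the set of literals $z$ for which the chain $\pi$ in $T_z$ is disjoint from $X$.

Every item of $G'$ that meets $T_z$ meets it in an item of $T_z$. Therefore $X\cap T_z$ is admissible in $T_z$. By Lemma 5, its budget is at most
$$s'\lambda(z)\Pr_\pi[z\notin Z_\pi].$$

Similarly, the part of $X$ in a block is admissible in $G$. Suppose that this part is nonempty for a $(\tau,\pi)$-block, and consider the witness of one of its members. Everyone on the two chains of that witness dominates her, so both chains are disjoint from $X$. Thus $Z_\pi$ covers $\tau$. All the blocks of $\tau$ together contribute at most
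$$\mathrm{adm}(G)\,\lambda(\tau)\Pr_\pi[Z_\pi\text{ covers }\tau].$$

Adding these bounds, the budget of $X$ is at most $s'\,\mathbb E_\pi[\mathrm{val}(Z_\pi)]\le s'\,\mathrm{val}(L)$. □

For fixed $w$ and $f$, the size of $G'$ and the reciprocal of its least budget are polynomial in the same quantities for $G$ and the size of $L$. A constant number of compositions, starting from a fixed market, therefore takes polynomial time.

**Lemma 7.** *There are absolute constants $A,\nu\ge1$ with the following property. Fix an integer $g\ge4$ and a number $s\in(0,1]$. Given a formula and a market $G$, a number of compositions depending only on $g$ produces a market $G^+$ such that:*

1) $\mathrm{fr}(G^+)\le\mathrm{fr}(G)+Ag^\nu/s$;

2) *if the formula is satisfiable, then* $\mathrm{priv}(G^+)\ge(1-3/g)\,\mathrm{priv}(G)$;

3) *if the formula is unsatisfiable and $\mathrm{adm}(G)\le s$, then* $\mathrm{adm}(G^+)\le s/2$.

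*Proof.* Take $L$ and $\delta$ from Lemma 4. Compose with $L$ a total of $N$ times, using towers of height $w$, where
$$N=\lceil2/\delta\rceil\le\frac3\delta,\qquad w=\Big\lceil\frac4{\delta s}\Big\rceil\le\frac5{\delta s}.$$
By Lemma 6, the frequency grows by at most $2wN\le30/(\delta^2s)$. This proves 1).

In the satisfiable case, the private value is multiplied by at least $(1-\delta/g)^N\ge1-3/g$.

In the unsatisfiable case, let $s_h$ be the admissible value after $h$ compositions. Then $s_{h+1}\le(1-\delta)s_h+\delta s/4$. Hence
$$s_N\le(1-\delta)^Ns+s/4\le\big(\exp(-2)+1/4\big)s<s/2.\qquad\square$$

We now iterate Lemma 7. The early rounds can afford a large $g$, because their contribution to the final frequency is discounted geometrically.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. For every fixed $f\ge1$, a 3SAT formula can be mapped in polynomial time to a pricing instance with unlimited supply, frequency at most $f$ and $\mathrm{SW}\le1$, such that:*

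1) *if the formula is satisfiable, then $\mathrm{OPT}\ge1-\epsilon$;*

2) *otherwise, $\mathrm{OPT}\le C_\epsilon/f$.*

*Each consumer in the instance has the same valuation for all types in which she is interested.*

*Proof.* Put
$$g_i=\lceil6i^2/\epsilon\rceil,\qquad B=1+\sum_{i\ge1}Ag_i^\nu2^{-i},\qquad C_\epsilon=2B+1.$$
The series converges, and $B>2$ depends only on $\epsilon$. If $f<B$, one consumer with valuation $1$ for one item meets both requirements. Otherwise, let $D\ge0$ be the largest integer with $B2^D\le f$.

Start with $f$ consumers, each with budget $1/f$ and her own item. This market has $\mathrm{fr}=\mathrm{priv}=\mathrm{adm}=1$. For $i=D,D-1,\dots,1$, apply Lemma 7 with $g=g_i$ and $s=2^{i-D}$. The number of compositions and all tower heights depend only on $f$ and $\epsilon$, so the construction takes polynomial time. The final frequency is at most
$$1+\sum_{i=1}^DAg_i^\nu2^{D-i}\le B2^D\le f.$$

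If the formula is satisfiable, the final private value is at least
$$1-\sum_i\frac3{g_i}\ge1-\frac\epsilon2\sum_{i\ge1}\frac1{i^2}>1-\epsilon.$$
If it is unsatisfiable, induction shows that the final admissible value is at most $2^{-D}<2B/f$. Lemma 3 gives both conclusions. □

**Corollary 2.** *Assume NP $\not\subseteq$ BPP. For fixed $y$ and $f$, the best polynomial-time ratio for $y$ matroids and frequency at most $f$ is $\Theta(y+f)$. For fixed $y$ and $d$, the best ratio for $y$ symmetric matroids and an interest graph orientable with out-degrees at most $d$ is $\Theta(y+d)$. The implied constants are absolute.*

*Proof.* The upper bounds are Theorems 1 and 2. Unlimited supply is a symmetric matroid, and an instance of frequency $f$ has an orientation with out-degrees at most $f$. So Theorem 4 with $\epsilon=1/2$ gives the lower bounds $\Omega(f)$ and $\Omega(d)$.

By [7, Theorem 1.1], for all large $y$, there is no polynomial-time $y/13$-approximation for $y$-dimensional matching unless NP $\subseteq$ BPP. Represent each hyperedge by a type that interests a single consumer of its own, with valuation $1$. For each of the $y$ vertex classes, use the symmetric partition matroid that permits, at each vertex, at most one copy in total of the types containing it. Then $f=d=1$, and feasible sets of sales correspond to matchings. This gives the lower bound $\Omega(y)$. The larger of two lower bounds is at least half their sum. □

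## 6 General Supply Constraints

We now show that the oracle assumption of [1] alone does not permit an additive ratio. A *conflict graph* on the types defines an independence system: a set of copies is independent if no two of their types are adjacent.

Suppose that a proper $\alpha$-coloring of this graph is given. Then the oracle of [1] is available, even with an arbitrary additional matroid. Run the matroid greedy algorithm on the copies of each color class and return the best result. Some class contains at least a $1/\alpha$ fraction of the optimal weight, so this is an $\alpha$-approximation.

We use the following consequence of the 2-to-2 Games Theorem.

**Theorem 5** ([16–18]). *For every fixed $\eta>0$, a 3SAT formula can be mapped in polynomial time to a graph $J$ on $N$ vertices with the following property. If the formula is satisfiable, then $J$ has an independent set of size at least $N/4$. Otherwise, every independent set has size at most $\eta N$.*

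**Theorem 6.** *There is an absolute constant $c>0$ such that the following holds for all fixed integers $\alpha,f\ge1$. Unless P = NP, no polynomial-time algorithm has ratio less than $c\alpha f$ on instances of frequency at most $f$ whose supply constraint is a conflict graph given with a proper $\alpha$-coloring.*

*Proof.* From the same formula, construct the instance $G$ of Theorem 4 with $\epsilon=1/2$, and the graph $J$ of Theorem 5 with $\eta=1/\alpha$. Take disjoint copies $G_{u,a}$ of $G$, for $u\in V(J)$ and $a\in[\alpha]$. Put every type of $G_{u,a}$ in conflict with every type of $G_{u',a'}$ whenever $uu'\in E(J)$ and $a\ne a'$. The index $a$ is a proper $\alpha$-coloring, and the frequency is at most $f$.

If the formula is satisfiable, use all $\alpha$ copies at each vertex of a largest independent set of $J$. Price the types of all other copies at $\infty$. The revenue is at least $\alpha N/8$.

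If it is unsatisfiable, consider any envy-free outcome. Call $G_{u,a}$ *used* if one of its items is sold. The vertices $u$ with at least two used copies form an independent set in $J$, since two adjacent such vertices would have used copies with different indices. At most $N+\alpha(N/\alpha)=2N$ copies are therefore used. Each earns at most $C_{1/2}/f$, so the revenue is at most $2NC_{1/2}/f$.

The theorem follows with $c=1/(16C_{1/2})$. □

## 7 Conclusions

For bounded frequency, the interaction between production and envy is now determined up to constant factors. Under the complexity assumptions stated above, the best ratio is $\Theta(y+f)$ for $y$ matroids and $\Theta(\alpha f)$ when only the oracle of [1] is assumed.

We have not tried to optimize the constants, and the reduction of Theorem 4 is polynomial only for fixed $f$. Theorem 2 uses both the symmetry of the copies and the matroid rank function. We do not know whether bounded set size admits an $O(y+k)$-approximation for every $y$-system.
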